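\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{asm}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Convergence and Divergence of a Distributed Least Squares with Data-Dependent Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the distributed least squares (LS) of Xie, Zhang and Guo, which fuses neighboring estimates by covariance intersection (CI) with fixed weights and converges under feedback. CI is normally used with weights computed from the covariance matrices, and we determine how far the convergence theory extends in this direction. Firstly, consider weight rules that are continuous, independent of coordinates, bounded below on the links, and nonsingular when the sensors agree. Such a rule keeps the known regret and error bounds if and only if its imbalance is at most a constant times the square root of the disagreement between the information matrices. Otherwise some bounded output feedback satisfies the cooperative excitation condition and drives every estimate to infinity. Secondly, the standard variance-minimizing CI weights fail on ordinary signals. If the sensors of a connected, non-complete graph observe independent copies of a stationary Gaussian first-order autoregression with coefficient close enough to one, then all estimates converge almost surely to a wrong value. The limiting relative bias is given exactly in terms of the size and the edge density of the graph.
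\end{abstract}

\section{Introduction}

When the sensors of a network repeatedly exchange estimates of a common parameter, their errors become correlated in ways that no sensor can track. Covariance intersection (CI) \cite{Julier1997,Chen2002} handles this by taking a convex combination of the information matrices and of the information vectors. The weights are usually chosen to minimize the trace or the determinant of the fused covariance, and for two estimates with unknown correlation this gives an optimal covariance bound \cite{Reinhardt2015}. For distributed Kalman filtering with deterministic observation matrices, He, Xue and Fang \cite{He2018} showed that adaptive CI weights keep the covariance bound valid and improve on constant weights.

In identification and adaptive control, however, the regressors depend on past outputs. For one sensor, the basic convergence theorem for least squares (LS) with such regressors is due to Lai and Wei \cite{Lai1982}. Xie, Zhang and Guo \cite{Xie2021} extended it to a diffusion LS based on CI, closely related to the scheme of \cite{Xiao2006}. They proved logarithmic regret, and strong consistency under a cooperative excitation condition, for a fixed symmetric stochastic weight matrix. Later work treats continuous time \cite{Zhu2023}, forgetting factors and Markovian switching \cite{Gan2023}, and growing dimension on time-varying weight-balanced digraphs \cite{Gan2026}.

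It is therefore natural to try to improve the algorithm of \cite{Xie2021} by giving more weight to better informed neighbors, as CI ordinarily does. The difficulty is that, under feedback, a noise value affects later regressors, hence later weights, and hence its own share in the final estimate. To our knowledge this effect has not been analyzed for distributed LS. It is a form of selection bias, which is familiar from bandit problems \cite{Shin2019}. The closest negative results on diffusion have other causes. Liu and Li \cite{Liu2018} showed that diffusion LS can diverge when only the estimates are averaged, and Morral, Bianchi and Fort \cite{Morral2014} studied the effect of weights that are not doubly stochastic on distributed stochastic approximation.

In this paper, we determine how far the weights may depend on the data. The results are as follows:
\begin{itemize}
\item For data-dependent stochastic weights that are bounded below on the links, the bounds of \cite{Xie2021} hold with one additional term, the accumulated squared imbalance of the weights. The order of this term cannot be reduced.
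\item Suppose further that the weights are a continuous, coordinate-free function of the information matrices, nonsingular when these matrices agree. Then a square-root condition is necessary and sufficient for the bounds of \cite{Xie2021}, on every connected graph and in every dimension. When it fails, the estimates can diverge faster than any prescribed function of the accumulated information.
\item The variance-minimizing CI weights are inconsistent on every connected graph that is not complete, already for independent stationary Gaussian autoregressions of order one with coefficient close enough to one. Each sensor would identify these signals correctly on its own.
\end{itemize}

Section II describes the model and the algorithm. Section III states the results, Section IV proves them, and Section V concludes.

\section{Problem Formulation}

\subsection{Basic Notations}

For symmetric matrices, $X\ge Y$ means that $X-Y$ is positive semidefinite. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, and use the same symbols for the induced matrix norms. The sum norm of a vector is $\|\cdot\|_1$, so that $\|x^\top X\|_1\le\|x\|_1\|X\|_\infty$. The all-ones vector is $\one$, the coordinate vectors are $\mathbf e_l$, and $\ind\{\cdot\}$ is an indicator. A stochastic matrix has nonnegative entries and unit row sums. The letter $C$ denotes a positive constant that may change from line to line. In almost sure statements, the constant in $O(\cdot)$ may depend on the sample path.

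\subsection{Graph Theory}

Throughout, $\cG$ is a connected undirected simple graph on the sensors $1,\dots,n$, with $n\ge2$, edge set $\mathcal E$ and diameter $D$. We write $i\sim j$ for adjacent sensors and put $\cN_i=\{i\}\cup\{j:j\sim i\}$. A \emph{walk} is a sequence of sensors $\gamma_k$, indexed by an interval of integers, with $\gamma_{k+1}\in\cN_{\gamma_k}$. The edge density is $p_{\cG}=|\mathcal E|/\binom n2$.

\subsection{Observation Model}

Sensor $i$ observes a regressor $\varphi_{k,i}\in\mathbb R^m$ and a scalar output
\begin{equation}\label{model}
y_{k+1,i}=\varphi_{k,i}^\top\theta+w_{k+1,i},\qquad k\ge0,
\end{equation}
where $\theta\in\mathbb R^m$ is unknown and $w_{k+1,i}$ is noise.

\subsection{Distributed LS Algorithm}

Each sensor keeps an estimate $\theta_{k,i}$ and a positive definite information matrix $S_{k,i}$, which is denoted by $P_{k,i}^{-1}$ in \cite{Xie2021}. The initial values are deterministic. Let $A_k=\{a_{k,ij}\}$ be a stochastic matrix with $a_{k,ij}=0$ for $j\notin\cN_i$.

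\emph{Adapt:}
\begin{equation}\label{adapt}
\bar S_{k,i}=S_{k,i}+\varphi_{k,i}\varphi_{k,i}^\top,\qquad
\bar\theta_{k,i}=\theta_{k,i}+\bar S_{k,i}^{-1}\varphi_{k,i}(y_{k+1,i}-\varphi_{k,i}^\top\theta_{k,i}).
\end{equation}

\emph{Combine:}
\begin{equation}\label{combine}
S_{k+1,i}=\sum_j a_{k,ij}\bar S_{k,j},\qquad
\theta_{k+1,i}=S_{k+1,i}^{-1}\sum_j a_{k,ij}\bar S_{k,j}\bar\theta_{k,j}.
\end{equation}
The algorithm of \cite{Xie2021} is the case of a constant symmetric $A_k$. The scaled errors $z_{k,i}=S_{k,i}(\theta_{k,i}-\theta)$ satisfy
\begin{equation}\label{zrec}
z_{k+1,i}=\sum_j a_{k,ij}(z_{k,j}+\varphi_{k,j}w_{k+1,j}).
\end{equation}

\section{The Main Results}

\subsection{Some Preliminaries}

Let $\{\cF_k\}$ be a filtration. The first two assumptions are those of \cite{Xie2021}.

\begin{asm}\label{a1}
Each $\{w_{k,i},\cF_k\}$ is a martingale difference sequence, and for some $\beta>2$ we have $\sup_k\E[|w_{k+1,i}|^\beta\mid\cF_k]<\infty$ a.s.
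\end{asm}

\begin{asm}\label{a2}
Each $\varphi_{k,i}$ is $\cF_k$-measurable.
\end{asm}

\begin{asm}\label{a3}
The matrix $A_k$ is $\cF_{k+1}$-measurable, and there is a constant $\underline a>0$ with $a_{k,ij}\ge\underline a$ whenever $j\in\cN_i$.
\end{asm}

A \emph{profile} is an $n$-tuple $\bS=(S_1,\dots,S_n)$ of positive definite $m\times m$ matrices. We write $\bI=(I,\dots,I)$ and $\bar\bS_k=(\bar S_{k,1},\dots,\bar S_{k,n})$. The \emph{disagreement} of a profile is
\[
\delta(\bS)=\min\{\delta\ge0:\ S_i\ge(1-\delta)S_j\ \text{for all } i,j\}\in[0,1).
\]
A \emph{weight rule} is a Borel map $\cA$ from profiles to stochastic matrices whose $(i,j)$ entry is at least a constant $\underline a>0$ for $j\in\cN_i$ and is zero otherwise. Using the rule means taking $A_k=\cA(\bar\bS_k)$. We call the rule \emph{regular} if:
\begin{enumerate}
\item $\cA$ is continuous;
\item $\cA(MS_1M^\top,\dots,MS_nM^\top)=\cA(\bS)$ for every invertible $M$, so the weights do not depend on the coordinates used for $\theta$;
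\item $A_*=\cA(\bI)$ is nonsingular, as happens for example when its diagonal entries exceed $1/2$.
\end{enumerate}
A regular rule returns $A_*$ whenever all the $S_i$ are equal. Since $\cG$ is connected, $A_*$ has a unique stationary probability vector, and this vector is positive.

\subsection{Theoretical Results}

We use the following quantities:
\begin{gather*}
V_{k,i}=(\theta_{k,i}-\theta)^\top S_{k,i}(\theta_{k,i}-\theta),\quad
R_{k,i}=\big(\varphi_{k,i}^\top(\theta_{k,i}-\theta)\big)^2,\quad
b_{k,i}=\big(1+\varphi_{k,i}^\top S_{k,i}^{-1}\varphi_{k,i}\big)^{-1},\\
r_t=3+\max_i\|S_{0,i}\|+\sum_{k=0}^t\sum_i\|\varphi_{k,i}\|^2,\qquad
\lambda_t=\lambda_{\min}\Big\{\sum_iS_{0,i}+\sum_{k=0}^{t-D+1}\sum_i\varphi_{k,i}\varphi_{k,i}^\top\Big\}.
\end{gather*}
Here $R_{k,i}$ is the regret of the adaptive predictor. For fixed symmetric weights, the three theorems of \cite{Xie2021} give, almost surely,
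\begin{align}
\sum_iV_{t+1,i}+\sum_{k=0}^t\sum_i b_{k,i}R_{k,i}&=O(\log r_t),\label{B1}\\
\sum_{k=0}^t\sum_iR_{k,i}&=O(\log r_t)\quad\text{if }\ \inf_{k,i}b_{k,i}>0,\label{B2}\\
\sum_i\|\theta_{t+1,i}-\theta\|^2&=O\big((\log r_t)/\lambda_t\big).\label{B3}
\end{align}
The \emph{cooperative excitation condition} is $\log r_t=o(\lambda_t)$. The first theorem measures the cost of letting the weights depend on the data.

\begin{thm}\label{t1}
Let Assumptions \ref{a1}--\ref{a3} hold. Fix any positive probability vector $\pi\in\mathbb R^n$, and define the accumulated squared imbalance
\[
H_t=\sum_{k=0}^t\|\pi^\top A_k-\pi^\top\|_1^2 .
\]
Then (\ref{B1})--(\ref{B3}) hold almost surely with $\log r_t+H_t$ in place of $\log r_t$.
\end{thm}

\begin{rem}
For doubly stochastic weights, $\pi=\one/n$ gives $H_t=0$. In general, the order of $H_t$ is attained. Take $n=2$, $m=1$, $\varphi_{k,i}=1$, $\pi=\one/2$ and independent standard Gaussian noises. Let both sensors give weight $\frac12+\eps_k$ to the sensor with the larger output $y_{k+1,j}$, where $\eps_k=\frac14(k+1)^{-\kappa}$ and $0\le\kappa<\frac12$. For $k\ge1$,
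\[
z_{k+1,i}-z_{k,i}=\tfrac12(w_{k+1,1}+w_{k+1,2})+\eps_k|w_{k+1,1}-w_{k+1,2}|.
\]
Thus $z_{t,i}$ has exact order $t^{1-\kappa}$ a.s., and both $V_{t,i}$ and $H_t$ have exact order $t^{1-2\kappa}$.
\end{rem}

In this example the weights look at the outputs. A weight rule sees only the information matrices. The next theorem shows that feedback can exploit it nevertheless, and identifies the regular rules for which this is impossible.

\begin{thm}\label{t2}
Let the algorithm use a regular weight rule $\cA$, and let $\pi$ be the stationary probability vector of $A_*$. Consider the condition that, for some constant $C$,
\begin{equation}\label{H}
\|\pi^\top\cA(\bS)-\pi^\top\|_1\le C\sqrt{\delta(\bS)}\qquad\text{for all profiles }\bS.
\end{equation}
\begin{enumerate}
\item If (\ref{H}) holds, then (\ref{B1})--(\ref{B3}) hold almost surely under Assumptions \ref{a1} and \ref{a2}.
\item Suppose that (\ref{H}) fails. Let the $w_{k,i}$ be independent standard Gaussian variables, let $S_{0,i}=I$ and $\theta_{0,i}=0$, and let $f:[0,\infty)\to[1,\infty)$ be nondecreasing. Then there is a feedback law, which does not involve $\theta$ and computes regressors with $\|\varphi_{k,i}\|\le1$ from the past outputs of the network, such that for every $\theta$, almost surely,
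\begin{equation}\label{div}
r_t\to\infty,\qquad \liminf_{t\to\infty}\frac{\lambda_t}{r_t}>0,\qquad
\min_i\frac{\|\theta_{t,i}-\theta\|}{f(r_t)}\to\infty .
\end{equation}
For these data, each of (\ref{B1})--(\ref{B3}) fails.
\end{enumerate}
\end{thm}

\begin{rem}
The threshold is crossed by simple local rules that favor better informed neighbors. Let $A^0=\{a^0_{ij}\}$ be a nonsingular stochastic matrix that is positive exactly for $j\in\cN_i$. For $\kappa>0$, normalize the rows of
\[
a^0_{ij}\,\psi(\log\det S_j-\log\det S_i),\qquad \psi(x)=1+\min\{1,\max(x,0)^\kappa\}.
\]
This is a regular rule. Since $|\log\det S_j-\log\det S_i|\le-m\log(1-\delta(\bS))$, it differs from $A^0$ by $O(\delta(\bS)^\kappa)$. Conversely, take $S_1=e^xI$ with small $x>0$, and $S_j=I$ for $j\ne1$. Then $\delta(\bS)\le x$, each sensor adjacent to sensor 1 raises its weight on that sensor by an amount of order $x^\kappa$, and the other rows do not change. Hence (\ref{H}) holds if and only if $\kappa\ge1/2$.
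\end{rem}

\begin{rem}
Part 1) does not use regularity. It holds for any weight rule that satisfies (\ref{H}) with some positive probability vector $\pi$. In part 2), nonsingularity cannot simply be omitted. If $\cG$ is complete and all rows of $\cA(\bS)$ are equal, then the vectors $p_k$ in Section IV-A are $\cF_k$-measurable and do not depend on $t$. The proof given there then yields (\ref{B1})--(\ref{B3}) without (\ref{H}).
\end{rem}

The feedback in Theorem \ref{t2} is designed against the rule. For the usual CI weights, no such design is needed. These weights minimize the trace or the determinant of $S_{k+1,i}^{-1}$ over all probability vectors supported on $\cN_i$. The two criteria coincide when $m=1$. The resulting weights are discontinuous and may vanish, so they need a separate analysis.

\begin{thm}\label{t3}
Let $m=1$ and $|\theta|<1$. Let the sensors observe independent copies of the stationary autoregression
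\[
y_{k+1,i}=\theta y_{k,i}+w_{k+1,i},\qquad \varphi_{k,i}=y_{k,i},
\]
with independent standard Gaussian innovations, and let each sensor choose its weights to minimize $S_{k+1,i}^{-1}$. Then there is a deterministic $\theta_*=\theta_*(\theta,\cG)$ such that $\theta_{t,i}\to\theta_*$ a.s., for all $i$ and all initial values. Moreover,
\begin{equation}\label{bias}
\lim_{\theta\uparrow1}\frac{1-\theta_*}{1-\theta}=p_{\cG}+\frac{1-p_{\cG}}{\mu_n},\qquad
\mu_n=\E\max_{1\le j\le n}\xi_j^2>1,
\end{equation}
where the $\xi_j$ are independent standard Gaussian variables. If $\cG$ is complete, then $\theta_*=\theta$ for all $|\theta|<1$. If $\cG$ is not complete, then $\theta_*>\theta$ for all $\theta$ sufficiently close to $1$.
\end{thm}

\begin{rem}
Here both $r_t$ and $\lambda_t$ grow linearly. The fixed-weight algorithm is therefore strongly consistent, and so is the LS of each isolated sensor. With optimized weights, the ergodic theorem gives
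\[
\frac1t\sum_{k=0}^t\sum_iR_{k,i}\to\frac{n(\theta_*-\theta)^2}{1-\theta^2}\quad\text{a.s.},
\]
so the regret is linear whenever $\theta_*\ne\theta$. For three sensors on a line, the limit in (\ref{bias}) is about $0.83$. For graphs of bounded degree it is asymptotic to $1/(2\log n)$ as $n\to\infty$, because $\mu_n\sim2\log n$. Thus, in the limit $\theta\uparrow1$, a large sparse network overestimates the time constant $1/(1-\theta)$ by a factor of about $2\log n$. There is no conflict with \cite{Julier1997,He2018}, where the weights do not depend on the noise.
\end{rem}

\section{Proofs of the main results}

We write $A(t,k)=A_t\cdots A_k$, with $A(t,k)=I$ for $t<k$. Other auxiliary symbols are local to each subsection.

\subsection{Proof of Theorem \ref{t1}}

We use the Lyapunov function and the determinant argument of \cite{Lai1982,Xie2021}, weighted by backward products of the $A_k$ as in the theory of time-varying averaging \cite{Nedic2017}. The new point is that these products depend on the future. Put $\alpha=\underline a^{D}$.

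\begin{lem}\label{l1}
Under Assumption \ref{a3}, the diagonal entries of $A(t,k)$ are at least $\alpha$, and all its entries are at least $\alpha$ if $t-k+1\ge D$. If $x^\top\one=0$ and $t\ge k-1$, then
\[
\|x^\top A(t,k)\|_1\le(1-\alpha)^{\lfloor(t-k+1)/D\rfloor}\|x\|_1 .
\]
\end{lem}

\begin{IEEEproof}
Any two sensors are joined by a walk of exactly $D$ steps, so a product of $D$ factors has all entries at least $\alpha$. Left multiplication by a stochastic matrix preserves this property. For shorter products, constant walks give the bound on the diagonal. Finally, a product of $D$ factors equals $\alpha\one\mathbf e_1^\top+(1-\alpha)A'$ with $A'$ stochastic, which gives the contraction.
\end{IEEEproof}

The second estimate in the next lemma will be used for Theorem \ref{t2}.

\begin{lem}\label{l2}
Under Assumption \ref{a3}, on every sample path,
\[
\sum_{k=0}^t\sum_i(1-b_{k,i})=O(\log r_t),\qquad \sum_{k=0}^t\delta(\bar\bS_k)=O(\log r_t).
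\]
\end{lem}

\begin{IEEEproof}
Put $\ell_k=\sum_i(1-b_{k,i})$. We have $\det\bar S_{k,j}=b_{k,j}^{-1}\det S_{k,j}$ and $-\log b\ge1-b$. By concavity of $\log\det$,
\[
\log\det S_{k+1,i}\ge\sum_ja_{k,ij}(\log\det S_{k,j}+1-b_{k,j}).
\]
Iterate, sum over $i$, and use the diagonal bound of Lemma \ref{l1}. Since $\|S_{t+1,i}\|\le r_t$, we obtain
\[
nm\log r_t\ge n\min_j\log\det S_{0,j}+\alpha\sum_{k=0}^t\ell_k,
\]
which is the first assertion.

Now write $\delta_k=\delta(\bar\bS_k)$ and $T_i=\sum_jA(k+D-1,k)_{ij}\bar S_{k,j}$. For a vector $v$, put $M=\max_jv^\top\bar S_{k,j}v$. All the numbers $v^\top\bar S_{k,j}v$ lie in $[(1-\delta_k)M,M]$, and the largest has weight at least $\alpha$ in $v^\top T_iv$. Hence $T_i\ge(1-(1-\alpha)\delta_k)T_j$ for all $i,j$. Also, $\bar S_{s,i}\ge S_{s,i}\ge b_{s,i}\bar S_{s,i}$ for every $s$, and therefore
\[
\bar S_{k+D,i}\ge T_i\ge\Big(\prod_{s=k+1}^{k+D}\min_jb_{s,j}\Big)\bar S_{k+D,i}.
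\]
Together these give $\delta_{k+D}\le(1-\alpha)\delta_k+\sum_{s=k+1}^{k+D}\ell_s$. Summing over $k$ yields $\alpha\sum_{k\le t}\delta_k\le D+D\sum_{k\le t}\ell_k$.
\end{IEEEproof}

We also need a standard martingale estimate.

\begin{lem}\label{l3}
Let $d_{k+1}$ be $\cF_{k+1}$-measurable with $\E[d_{k+1}\mid\cF_k]=0$, let $c_k\ge0$ be $\cF_k$-measurable, and let $1<q\le2$. Suppose that $\E[|d_{k+1}|^q\mid\cF_k]=O(c_k)$ a.s. Then $\sum_{k\le t}d_{k+1}=O(1)+o(\sum_{k\le t}c_k)$ a.s.
\end{lem}

\begin{IEEEproof}
Chow's theorem \cite[Theorem 2.17]{Hall1980} states that a series of martingale differences converges a.s.\ on the event where the conditional $q$th absolute moments are summable. By stopping, no unconditional integrability is needed. This settles the case $\sum c_k<\infty$. In general, $\sum_kc_k(1+\sum_{s\le k}c_s)^{-q}<\infty$, so $\sum_kd_{k+1}/(1+\sum_{s\le k}c_s)$ converges a.s. Kronecker's lemma settles the case $\sum c_k=\infty$.
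\end{IEEEproof}

\medskip\noindent\textbf{\emph{Proof of Theorem \ref{t1}:}}
Put $e_{k,i}=\varphi_{k,i}^\top(\theta_{k,i}-\theta)$ and $x_{k,i}=b_{k,i}^{1/2}|e_{k,i}|$. The function $(S,z)\mapsto z^\top S^{-1}z=\max_v(2v^\top z-v^\top Sv)$ is convex. By (\ref{zrec}) and the identity $\bar S^{-1}=S^{-1}-bS^{-1}\varphi\varphi^\top S^{-1}$,
\[
V_{k+1,i}\le\sum_ja_{k,ij}\big\{V_{k,j}-x_{k,j}^2+2b_{k,j}e_{k,j}w_{k+1,j}+(1-b_{k,j})w_{k+1,j}^2\big\}.
\]
Fix $t$ and let $p_k^\top=\pi^\top A(t,k)$. By Lemma \ref{l1}, the entries of $p_k$ lie in $[c,1]$, where $c=\alpha\min_i\pi_i$. In the rest of this proof, an unmarked sum runs over $0\le k\le t$ and all $i$, and we drop the indices of $b_{k,i},e_{k,i},x_{k,i}$ and $w_{k+1,i}$. Let $\Sigma_t=\sum x^2$. Iterating the last inequality and using $b|e|\le x$, we get
\begin{equation}\label{lyap}
\sum_i\pi_iV_{t+1,i}+c\Sigma_t\le\max_iV_{0,i}+2\sum\pi_i\,bew+\sum(1-b)w^2+2\sum|p_{k,i}-\pi_i|\,x|w|.
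\end{equation}

Let $\sigma^2=\sup_{k,i}\E[w_{k+1,i}^2\mid\cF_k]$, which is finite a.s. Almost surely, for all positive integers $K$,
\begin{align*}
\sum\pi_i\,bew&=O(1)+o(\Sigma_t),&
\sum x|w|\ind\{x>K\}&\le(\sigma/K)\Sigma_t+O(1)+o(\Sigma_t),\\
\sum(1-b)w^2&=O(\log r_t),&
\sum x^2w^2\ind\{x\le K\}&=O(1+\Sigma_t).
\end{align*}
Each estimate follows by subtracting conditional means and applying Lemma \ref{l3} to each sensor. In the first line, take $q=2$ and $c_k=x^2$, and note that $x\ind\{x>K\}\le x^2/K$. In the second line, take $q=\min\{\beta/2,2\}$, with $c_k=1-b$ and $c_k=x^2$ respectively, and use Lemma \ref{l2}.

The last sum in (\ref{lyap}) contains the anticipating vectors $p_k$, so we bound it pathwise. We have
\[
p_k^\top-\pi^\top=\sum_{s=k}^t(\pi^\top A_s-\pi^\top)A(s-1,k),
\]
and each $\pi^\top A_s-\pi^\top$ has zero sum. Lemma \ref{l1} and Young's convolution inequality give $\sum_{k\le t}\|p_k-\pi\|_1^2\le CH_t$. Splitting at $x=K$ and applying the Schwarz inequality to the terms with $x\le K$, we obtain
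\[
\sum|p_{k,i}-\pi_i|\,x|w|\le(\sigma/K)\Sigma_t+O(1)+o(\Sigma_t)+O\big(\sqrt{H_t(1+\Sigma_t)}\big).
\]
On each sample path choose $K>4\sigma/c$. All terms involving $\Sigma_t$ can then be absorbed into the left side of (\ref{lyap}), at the cost of $O(1+H_t)$. This proves (\ref{B1}) with $\log r_t+H_t$, and (\ref{B2}) follows at once.

Finally, for $t\ge D$, Lemma \ref{l1} gives
\[
S_{t+1,i}=\sum_jA(t,0)_{ij}S_{0,j}+\sum_{k=0}^t\sum_jA(t,k)_{ij}\varphi_{k,j}\varphi_{k,j}^\top\ge\alpha\lambda_tI.
\]
Hence $\|\theta_{t+1,i}-\theta\|^2\le V_{t+1,i}/(\alpha\lambda_t)$, which gives (\ref{B3}) with $\log r_t+H_t$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{t2}}

If (\ref{H}) holds, then $H_t\le C\sum_{k\le t}\delta(\bar\bS_k)=O(\log r_t)$ by Lemma \ref{l2}. So part 1) follows from Theorem \ref{t1}.

For part 2), we first find short regressor sequences that carry little information but change the weights of the data already collected. We then apply such a sequence exactly when the latest noise makes the change harmful.

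A \emph{block} is a finite deterministic sequence of regressors for all the sensors, and its \emph{energy} is the sum of their squared norms. Given an initial profile, a block determines the final profile and all the weight matrices. Their product, with later factors on the left, is the \emph{transfer matrix} of the block. By regularity, multiplying the initial profile by $s>0$ and the regressors by $\sqrt s$ multiplies the final profile by $s$ and leaves the weights unchanged.

Let $N=m(m+1)/2$. Choose $v_1,\dots,v_N\in\mathbb R^m$ such that the matrices $v_lv_l^\top$ form a basis of the symmetric matrices and sum to $I$. To obtain them, take any basis of the form $\{u_lu_l^\top\}$ and set $v_l=(\sum_ju_ju_j^\top)^{-1/2}u_l$. Writing $S_i=\sum_ls_{l,i}v_lv_l^\top$, we describe a profile by its coordinate vectors $s_1,\dots,s_N\in\mathbb R^n$. For $0<\eps<1$, let $\cB_\eps$ be the set of profiles with $\|s_l-\one\|_\infty\le\eps$ for all $l$. The combination step maps $\cB_\eps$ into itself.

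\begin{lem}\label{l4}
For a regular rule there are constants $K,L,\eps_0>0$ with the following property. If $0<\eps\le\eps_0$ and $\bS,\bT\in\cB_\eps$, then some block of $N$ steps and energy at most $2nmK\eps$ takes $\bS$ to $(1+K\eps)\bT$. Its transfer matrix $B$ is invertible, with $\|B^{-1}\|_\infty\le L$.
\end{lem}

\begin{IEEEproof}
Put $L=1+\max_{1\le l\le N}\|A_*^{-l}\|_\infty$ and $K=3L$. For $u=(u_{l,i})\in[0,2K\eps]^{Nn}$, let sensor $i$ use the regressor $\sqrt{u_{l,i}}\,v_l$ at step $l$. The energy bound holds because $\sum_l\|v_l\|^2=m$. All the profiles that occur lie in $\cB_{(2K+1)\eps}$. The weight matrices $A_1,\dots,A_N$ are therefore continuous in $u$, and uniformly close to $A_*$ when $\eps$ is small. Choose $\eps_0<1/(2K+1)$ so small that $\|A(N,l)^{-1}\|_\infty\le L$ always holds.

Let $s_l$ and $t_l$ be the coordinate vectors of $\bS$ and $\bT$. The $l$th coordinate vector of the final profile is $A(N,1)s_l+A(N,l)u_l$. Hence we need a fixed point of the continuous map $\Psi$ given by
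\[
\Psi_l(u)=A(N,l)^{-1}\big[(1+K\eps)t_l-A(N,1)s_l\big].
\]
The bracket differs from $K\eps\one$ by at most $3\eps$ in the maximum norm, and $A(N,l)^{-1}\one=\one$. So $\|\Psi_l(u)-K\eps\one\|_\infty\le3L\eps=K\eps$. Thus $\Psi$ maps the cube into itself, and Brouwer's theorem gives a fixed point.
\end{IEEEproof}

A \emph{loop} is a block of at most $2N+1$ steps that takes $\bI$ to a scalar multiple of $\bI$.

\begin{lem}\label{l5}
If a regular rule violates (\ref{H}), then for every $M>0$ there is a loop whose energy $\eps>0$ and transfer matrix $B$ satisfy $\|\pi^\top B-\pi^\top\|_1>M\sqrt\eps$.
\end{lem}

\begin{IEEEproof}
A loop of zero energy has $\pi^\top B=\pi^\top$. So if the conclusion fails, there is an $M$ such that $\|\pi^\top B-\pi^\top\|_1$ is at most $M$ times the square root of the energy, for every loop. We deduce (\ref{H}) from this.

Fix $0<\eps\le\eps_0$. For row vectors, write $x\approx x'$ if $\|x-x'\|_1\le C\sqrt\eps$, with $C$ independent of $\eps$ and of the profiles involved. For each $\bT\in\cB_\eps$, use Lemma \ref{l4} to choose a block from $\bI$ to a multiple of $\bT$, and a block from $\bT$ to a multiple of $\bI$. Denote their transfer matrices by $B_{\rm in}(\bT)$ and $B_{\rm out}(\bT)$, and set
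\[
h(\bT)=\pi^\top B_{\rm in}(\bT)^{-1}.
\]
The first block followed by the rescaled second block is a loop of energy $O(\eps)$. Hence $\pi^\top B_{\rm out}(\bT)B_{\rm in}(\bT)\approx\pi^\top$, and the bound on the inverse gives
\begin{equation}\label{h1}
\pi^\top B_{\rm out}(\bT)\approx h(\bT).
\end{equation}

Suppose that $\bT'\in\cB_\eps$ is obtained from $\bT$ by adding a nonnegative vector to one coordinate vector. One adaptation step of energy $O(\eps)$ turns $\bT$ into $\bT'$. The combination step then produces a profile $\bT''\in\cB_\eps$ that depends only on $\bT'$. Form a loop by going to $\bT$, making this step, and returning from $\bT''$, with the appropriate rescaling. This gives $\pi^\top B_{\rm out}(\bT'')\cA(\bT')B_{\rm in}(\bT)\approx\pi^\top$, and so by (\ref{h1}),
\begin{equation}\label{h2}
h(\bT'')\cA(\bT')\approx h(\bT).
\end{equation}
The left side does not involve $\bT$, and the choice $\bT=\bT'$ is allowed. Therefore $h(\bT)\approx h(\bT')$.

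Every profile in $\cB_\eps$ can be raised to $(1+\eps)\bI$ by $N$ such additions. The block defining $B_{\rm in}((1+\eps)\bI)$ is itself a loop, so $h((1+\eps)\bI)\approx\pi^\top$. It follows that $h\approx\pi^\top$ on all of $\cB_\eps$. Now (\ref{h2}) gives $\pi^\top\cA(\bT')\approx\pi^\top$ for every $\bT'\in\cB_\eps$.

If $\delta(\bS)$ is positive and small, then $\|S_1^{-1/2}S_iS_1^{-1/2}-I\|\le2\delta(\bS)$ for all $i$. So a change of coordinates puts $\bS$ in $\cB_{C\delta(\bS)}$, and the inequality in (\ref{H}) follows. That inequality is trivial when $\delta(\bS)$ is zero or bounded away from zero. This is the required contradiction.
\end{IEEEproof}

\medskip\noindent\textbf{\emph{Proof of Theorem \ref{t2}, part 2):}}

\emph{Step 1: choice of loops.} Put $\Lambda(s)=sf(14nms)$. For a loop with energy $\eps$ and transfer matrix $B$, define
\[
\zeta^\top=(\pi^\top B-\pi^\top)A_*,\qquad\text{so that }\ \zeta^\top\one=0.
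\]
Since $A_*$ is nonsingular, Lemma \ref{l5} provides loops with $\|\zeta\|/\sqrt\eps$ arbitrarily large. As $\zeta$ is bounded, their energies tend to zero. For each integer $j\ge0$ we can therefore fix a loop such that
\begin{equation}\label{choice}
0<s\eps\le\tfrac13,\qquad \|\zeta\|\ge9\Lambda(s)\sqrt{s\eps}\qquad\text{for all }s\in[2^j,2^{j+1}).
\end{equation}
Its final profile is $c\bI$ for some $c\in[1,1+\eps]$.

\emph{Step 2: the feedback law.} Time is divided into cycles $\nu=1,2,\dots$. Cycle $\nu$ starts at a deterministic time $t_\nu$ from a deterministic profile $s_\nu\bI$, with $t_1=0$ and $s_1=1$. Write $s=s_\nu$, and take the loop assigned to $s$ in (\ref{choice}). The cycle has three stages.
\begin{itemize}
\item[(a)] For $l=m,m-1,\dots,1$, all sensors use the regressor $\sqrt{s\eps}\,\mathbf e_l$. Let $Y$ and $W$ in $\mathbb R^n$ be the outputs and the noises of the last of these steps.
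\item[(b)] If $\zeta^\top Y>0$, apply the loop with its regressors multiplied by $\sqrt{s(1+\eps)}$. Otherwise, all sensors use $\sqrt{s(1+\eps)(c-1)}\,\mathbf e_l$ for $l=1,\dots,m$. In either case, append zero regressors so that this stage has $2N+1$ steps.
\item[(c)] Use zero regressors for a deterministic number of steps, chosen in Step 3.
\end{itemize}
Since $Y-W$ is a multiple of $\one$, we have $\zeta^\top Y=\zeta^\top W$. So the regressors and the weights within a cycle are functions of its $W$ alone, whatever $\theta$ is.

Both branches end at $s_{\nu+1}\bI$ with $s_{\nu+1}=s(1+\eps)c$, and
\begin{equation}\label{incr}
s\eps\le s_{\nu+1}-s_\nu\le3s\eps\le1 .
\end{equation}
Each regressor has squared norm at most $2s\eps<1$, and the energy of the cycle is at most $3nm(s_{\nu+1}-s_\nu)$. Since $\eps$ is a positive constant on each dyadic range, $s_\nu\to\infty$. For $t_\nu\le t<t_{\nu+1}$ we have
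\begin{equation}\label{rl}
\|S_{t,i}\|\le r_t\le7nms_\nu,\qquad \lambda_t\ge n(s_\nu-1)/3-nD,
\end{equation}
where the bound on $\lambda_t$ counts only stage (a) of the completed cycles. As $\lambda_t\le nr_t$, this proves the first two assertions in (\ref{div}).

\emph{Step 3: the drift.} Let $u_k\in\mathbb R^n$ collect the first entries of the vectors $z_{k,i}$, and let $\xi_{k+1}\in\mathbb R^n$ collect those of the vectors $\varphi_{k,i}w_{k+1,i}$. By (\ref{zrec}), $u_{k+1}=A_k(u_k+\xi_{k+1})$. Define
\[
Z_\nu=\pi^\top u_{t_\nu},\qquad d_\nu=\max_iu_{t_\nu,i}-\min_iu_{t_\nu,i}.
\]
Since $u_0$ is a multiple of $\one$, we have $d_1=0$, and no $d_\nu$ depends on $\theta$. During stage (c), $u_{k+1}=A_*u_k$, and $A_*^j\to\one\pi^\top$ as $j\to\infty$. We choose this stage long enough that $\E d_{\nu+1}\le2^{-\nu}$. Then $\sum_\nu d_\nu<\infty$ a.s.

With sums over $t_\nu\le k<t_{\nu+1}$, put
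\[
\Xi_\nu=\sum_k\pi^\top A(t_{\nu+1}-1,k)\xi_{k+1},\qquad \Gamma_\nu=\sum_k\|\xi_{k+1}\|_\infty .
\]
Because the weights are stochastic,
\begin{equation}\label{Zrec}
Z_{\nu+1}\ge Z_\nu-d_\nu+\Xi_\nu,\qquad u_{t,i}\ge Z_\nu-d_\nu-\Gamma_\nu\quad(t_\nu\le t<t_{\nu+1}).
\end{equation}

We compute $\E\Xi_\nu$. The terms before the last step of stage (a) vanish. The terms after it have mean zero, because their noises are independent of $W$. At that step itself, $\xi_{k+1}=\sqrt{s\eps}\,W$. Outside the loop all weight matrices equal $A_*$, so the coefficient of this term is $\pi^\top BA_*=\pi^\top+\zeta^\top$ if the loop is applied, and $\pi^\top$ otherwise. Hence, by (\ref{choice}) and (\ref{incr}),
\begin{equation}\label{drift}
\E\Xi_\nu=\sqrt{s\eps}\;\E\max\{\zeta^\top W,0\}\ge\tfrac13\sqrt{s\eps}\,\|\zeta\|\ge\Lambda(s_\nu)(s_{\nu+1}-s_\nu).
\end{equation}

\emph{Step 4: divergence.} The $\Xi_\nu$ are independent, and $|\Xi_\nu|\le\Gamma_\nu$. At most $m+2N+1$ terms of $\Gamma_\nu$ are nonzero, so $\E\Gamma_\nu^2\le C(s_{\nu+1}-s_\nu)$. Since $\sum_\nu(s_{\nu+1}-s_\nu)/s_{\nu+1}^2<\infty$, we have $\Gamma_\nu=o(s_\nu)$ a.s. For the same reason, Kolmogorov's strong law gives $\sum_{j<\nu}(\Xi_j-\E\Xi_j)=o(s_\nu)$ a.s.

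Sum (\ref{drift}) over the cycles $j<\nu$ with $s_j\ge s_\nu/2$, the remaining means being positive. By (\ref{incr}) and (\ref{Zrec}), for $t_\nu\le t<t_{\nu+1}$ and all $i$,
\begin{equation}\label{ulow}
u_{t,i}\ge\Lambda(s_\nu/2)(s_\nu/2-1)-o(s_\nu)\qquad\text{a.s.}
\end{equation}
By (\ref{rl}), $\Lambda(s_\nu/2)\ge s_\nu f(r_t)/2$ and $\|\theta_{t,i}-\theta\|\ge u_{t,i}/(7nms_\nu)$. This proves the last assertion in (\ref{div}).

It follows that (\ref{B3}) fails, and so does (\ref{B1}), since $S_{t+1,i}\ge\alpha\lambda_tI$. As for (\ref{B2}), we have $b_{k,i}\ge1/2$ because $S_{k,i}\ge I$. At the last step of stage (a), $S_{k,i}$ is diagonal with first entry $s_\nu$, so $R_{k,i}\ge\frac13(s_{\nu+1}-s_\nu)(u_{k,i}/s_\nu)^2$. By (\ref{ulow}) and (\ref{rl}), the accumulated regret divided by $r_t$ tends to infinity. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{t3}}

Extend the process $y$ to all $k\in\mathbb Z$. It is stationary and ergodic, and its law is invariant under time reversal and under permutations of the sensors. Put $X_{k,j}=y_{k,j}^2$. Any finitely many $X_{k,j}$ have a joint density, so all the maximizers below are a.s.\ unique.

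Call a walk $\gamma$ a \emph{geodesic} if, on each finite subinterval, it maximizes $\sum_kX_{k,\gamma_k}$ among the walks with the same two end values. The first lemma uses a regeneration argument of a kind that is standard for percolation on strips, see e.g.\ \cite{Ahlberg2015}.

\begin{lem}\label{l6}
Almost surely there is exactly one geodesic $\gamma$ indexed by $\mathbb Z$. It is a measurable function of $y$ that commutes with time shifts and with time reversal. For every $i$,
\[
\theta_{t,i}\to\theta_*=\frac{\E[y_{0,\gamma_0}y_{1,\gamma_0}]}{\E X_{0,\gamma_0}}\qquad\text{a.s.}
\]
\end{lem}

\begin{IEEEproof}
Call $k$ a \emph{pin} if $X_{k,1}$ exceeds the sum of all the other $X_{s,j}$ with $|s-k|\le D$. This has positive probability, so pins have positive limiting frequency in both directions of time. If $k$ is a pin, a geodesic defined on $[k-D,k+D]$ is at sensor 1 at time $k$, since otherwise a detour through that sensor would increase its sum.

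A geodesic on $\mathbb Z$ exists, as a subsequential pointwise limit of geodesics on growing intervals. It is at sensor 1 at every pin, and it is the unique maximizer between consecutive pins. This gives uniqueness and measurability, and uniqueness gives the two symmetries.

To minimize $S_{k+1,i}^{-1}$, sensor $i$ puts all its weight on the $j\in\cN_i$ with the largest $\bar S_{k,j}$. By induction,
\[
S_{t+1,i}=S_{0,\eta_0}+\sum_{k=0}^tX_{k,\eta_k},\qquad
S_{t+1,i}\theta_{t+1,i}=S_{0,\eta_0}\theta_{0,\eta_0}+\sum_{k=0}^ty_{k,\eta_k}y_{k+1,\eta_k},
\]
where $\eta$ maximizes the first expression among the walks with $\eta_{t+1}=i$. This $\eta$ is a geodesic. It therefore agrees with $\gamma$ from the first pin after $D$ to the last pin before $t-D$, and the latter pin is $t-o(t)$. By the ergodic theorem for $\sum_j(X_{k,j}+|y_{k,j}y_{k+1,j}|)$, the remaining terms contribute $o(t)$. The ergodic theorem for the sums along $\gamma$ completes the proof.
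\end{IEEEproof}

We compare $\gamma$ with the \emph{leader} $g_k=\arg\max_jX_{k,j}$, which need not be a walk. Since $g_0$ is determined at time $0$,
\begin{equation}\label{greedy}
\E[y_{0,g_0}y_{1,g_0}]=\theta\,\E X_{0,g_0},\qquad \E X_{0,g_0}=\rho^2\mu_n,\qquad \rho=(1-\theta^2)^{-1/2}.
\end{equation}
If $\cG$ is complete, then $\gamma=g$, so $\theta_*=\theta$ and the theorem holds. From now on, let $n\ge3$ and $\theta\uparrow1$, so that $\rho\to\infty$. Constants may depend on $\cG$ but not on $\theta$. For $\eta\in\{\gamma,g\}$, define
\[
\Delta_j=X_{1,j}-X_{0,j},\qquad J(\eta)=\Delta_{\eta_1}-\Delta_{\eta_0}.
\]
The next lemma says that $\gamma$ follows nearly all changes of leader between adjacent sensors, and makes very few other moves.

\begin{lem}\label{l7}
As $\theta\uparrow1$, we have $\PP(\gamma_0\ne g_0)\to0$ and
\begin{equation}\label{Jbad}
\PP\big(J(\gamma)\ne J(g)\ind\{g_0\sim g_1\}\big)=O(\rho^{-6/5}\log\rho).
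\end{equation}
\end{lem}

\begin{IEEEproof}
Let $T=\lceil\rho^{3/4}\rceil$ and $F=\rho^{2/5}$. Define the gaps and the set of near-leaders by
\[
G_{k,j}=\max_l|y_{k,l}|-|y_{k,j}|,\qquad K_k=\{j:G_{k,j}<4F\}.
\]
Let $U=\max_j|y_{0,j}|$, and let $G'\le G''$ be the second and third smallest of the $G_{0,j}$. The $|y_{0,j}|$ are independent with densities at most $1/\rho$. A union bound over pairs and triples of sensors gives
\begin{equation}\label{gaps}
\PP(G'\le a)\le Ca/\rho,\qquad \PP(G'\le a,\ G''\le b)\le Cab/\rho^2 .
\end{equation}

Let $\Omega_0$ be the event that $4F\le U\le\rho\log\rho$ and $|y_{k,j}-y_{0,j}|\le F$ for all $j$ and all $|k|\le T$. The variance of $y_{k,j}-y_{0,j}$ is $2\rho^2(1-\theta^{|k|})\le2|k|$, and $F^2/T$ has order $\rho^{1/20}$. Also $\PP(U<4F)\le(4F/\rho)^3$. Gaussian tail bounds thus give $\PP(\Omega_0^c)=O(\rho^{-9/5})$.

We work on $\Omega_0$, with $\rho$ large. For $|k|\le T$,
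\begin{equation}\label{loss}
X_{k,g_0}-X_{k,j}\ge
\begin{cases}
(G_{0,j}-2F)(U-F)\ge\frac38G_{0,j}U,& j\notin K_0,\\[2pt]
(U-F)^2-(U+F)^2=-4FU,& \text{any } j.
\end{cases}
\end{equation}
On an interval $\mathcal I\subset[-T,T]$, there is a walk with the same end values as $\gamma$ that is away from the sensor $g_0$ at no more than $2D$ instants. Since $\gamma$ is a geodesic,
\begin{equation}\label{budget}
\sum_{k\in\mathcal I}(X_{k,g_0}-X_{k,\gamma_k})\le2D(U+F)^2\le4DU^2 .
\end{equation}
By (\ref{loss}), $g_k\in K_0$ for all $|k|\le T$. Moreover, $\gamma$ visits $K_0$ both in $[-T,-1]$ and in $[2,T]$. Otherwise (\ref{loss}) and (\ref{budget}) would give $\frac32(T-1)F\le4D\rho\log\rho$, whereas $TF\ge\rho^{23/20}$. We distinguish three cases.

\emph{Case 1: $K_0$ is one sensor or an adjacent pair.} Replacing $\gamma$ by $g$ strictly between the two visits produces a walk. By maximality, $\gamma_0=g_0$ and $\gamma_1=g_1$. As $g_0$ and $g_1$ are equal or adjacent, $J(\gamma)=J(g)\ind\{g_0\sim g_1\}$. This case also shows that $\PP(\gamma_0\ne g_0)\le\PP(\Omega_0^c)+\PP(G'<4F)\to0$.

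\emph{Case 2: $K_0$ has at least three members.} By (\ref{gaps}), this has probability $O(F^2/\rho^2)=O(\rho^{-6/5})$.

\emph{Case 3: $K_0$ is a non-adjacent pair.} Now $\ind\{g_0\sim g_1\}=0$, and $J(\gamma)=0$ unless $\gamma_0\ne\gamma_1$. It remains to bound $\PP(E_0)$, where
\[
E_k=\{K_k\text{ is a non-adjacent pair and }\gamma_k\ne\gamma_{k+1}\}.
\]
We claim that, on all of $\Omega_0$,
\begin{equation}\label{count}
\frac1T\sum_{k=0}^{T-1}\ind\{E_k\}\le C\min\{1,F/G''\}\,\ind\{G'<6F\}.
\end{equation}
Indeed, $|G_{k,j}-G_{0,j}|\le2F$ for $0\le k<T$. So if such an $E_k$ occurs, both members of $K_k$ have $G_{0,j}<6F$, and hence $G'<6F$. This proves the claim when $G''<6F$.

When $G''\ge6F$, the occurrence of $E_k$ forces $K_k$ to be the pair $\Pi$ of sensors with the two smallest gaps at time $0$. Since $\gamma_k\sim\gamma_{k+1}$ and $\Pi$ is non-adjacent, one of $\gamma_k,\gamma_{k+1}$ lies outside $\Pi$. The sum in (\ref{count}) is thus at most $2L$, where $L$ is the number of $k\in[0,T]$ with $\gamma_k\notin\Pi$. By (\ref{loss}) and (\ref{budget}),
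\[
\tfrac38G''UL-4FU(T+1)\le4DU^2 .
\]
As $U\le TF$, this gives $L\le CTF/G''$, and (\ref{count}) follows.

The events $E_k$ all have the same probability, by stationarity. Taking expectations in (\ref{count}) and using (\ref{gaps}), we get
\begin{align*}
\PP(E_0)&\le\PP(\Omega_0^c)+C\int_0^1\PP(G'<6F,\ G''<F/x)\,dx\\
&\le\PP(\Omega_0^c)+\frac{CF}{\rho}\int_0^1\min\Big\{1,\frac F{\rho x}\Big\}dx=O(\rho^{-6/5}\log\rho).
\end{align*}
The three cases together prove (\ref{Jbad}).
\end{IEEEproof}

\medskip\noindent\textbf{\emph{Proof of Theorem \ref{t3}:}}
For every sensor $j$,
\[
2(X_{0,j}-y_{0,j}y_{1,j})=(y_{1,j}-y_{0,j})^2-\Delta_j .
\]
For $\eta\in\{\gamma,g\}$, the time reversal $k\mapsto1-k$ gives $\E\Delta_{\eta_0}=-\E\Delta_{\eta_1}$. Consequently,
\begin{equation}\label{ident}
2\E[X_{0,\eta_0}-y_{0,\eta_0}y_{1,\eta_0}]=\E(y_{1,\eta_0}-y_{0,\eta_0})^2+\tfrac12\E J(\eta).
\end{equation}

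First take $\eta=g$. By (\ref{greedy}), the left side is $2(1-\theta)\rho^2\mu_n$, which tends to $\mu_n$. The first term on the right is $1+(1-\theta)^2\rho^2\mu_n$, which tends to $1$. Hence $\frac12\E J(g)\to\mu_n-1$. By symmetry among the sensors, all ordered pairs of distinct values of $(g_0,g_1)$ contribute equally to $\E J(g)$, so
\[
\E[J(g)\ind\{g_0\sim g_1\}]=p_{\cG}\,\E J(g).
\]

Now take $\eta=\gamma$. The $L^{12}$ norm of $\Delta_j=(y_{1,j}-y_{0,j})(y_{1,j}+y_{0,j})$ is $O(\rho)$. By (\ref{Jbad}) and H\"older's inequality,
\[
|\E J(\gamma)-p_{\cG}\,\E J(g)|\le C\rho\,(\rho^{-6/5}\log\rho)^{11/12}\to0 .
\]
The variables $\max_j(y_{1,j}-y_{0,j})^2$ and $\rho^{-2}\max_jX_{0,j}$ are bounded in $L^2$, and $\PP(\gamma_0\ne g_0)\to0$. The Schwarz inequality therefore gives
\[
\E(y_{1,\gamma_0}-y_{0,\gamma_0})^2\to1,\qquad 2(1-\theta)\E X_{0,\gamma_0}\to\mu_n .
\]
By Lemma \ref{l6}, the left side of (\ref{ident}) equals $2(1-\theta_*)\E X_{0,\gamma_0}$, and we have shown that the right side tends to $1+p_{\cG}(\mu_n-1)$. Dividing by $2(1-\theta)\E X_{0,\gamma_0}$ gives (\ref{bias}). If $\cG$ is not complete, then $p_{\cG}<1$ and the limit is less than $1$, so $\theta_*>\theta$ for $\theta$ near $1$. \hfill$\blacksquare$

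\section{Concluding remarks}

In this paper, we have determined how far the convergence theory of \cite{Xie2021} survives when the CI weights are computed from the data. Among regular weight rules, it survives exactly under the square-root condition (\ref{H}). Every other regular rule can be driven to divergence by a bounded output feedback that satisfies the cooperative excitation condition. That feedback uses the outputs of the whole network and may collect information slowly in time. The variance-minimizing weights fail without either feature: on any connected non-complete graph, they are asymptotically biased for independent stationary Gaussian first-order autoregressions with coefficient near one. We have not determined the sign of this bias for the other values of the coefficient, nor the exact criterion for rules that are singular at agreement.

\begin{thebibliography}{99}

\bibitem{Julier1997}
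S. J. Julier and J. K. Uhlmann, ``A non-divergent estimation algorithm in the presence of unknown correlations,'' in \emph{Proc. American Control Conference}, 1997, pp. 2369--2373.

\bibitem{Chen2002}
L. Chen, P. O. Arambel, and R. K. Mehra, ``Estimation under unknown correlation: covariance intersection revisited,'' \emph{IEEE Trans. Automatic Control}, vol. 47, no. 11, pp. 1879--1882, 2002.

\bibitem{Reinhardt2015}
M. Reinhardt, B. Noack, P. O. Arambel, and U. D. Hanebeck, ``Minimum covariance bounds for the fusion under unknown correlations,'' \emph{IEEE Signal Processing Letters}, vol. 22, no. 9, pp. 1210--1214, 2015.

\bibitem{He2018}
X. He, W. Xue, and H. Fang, ``Consistent distributed state estimation with global observability over sensor network,'' \emph{Automatica}, vol. 92, pp. 162--172, 2018.

\bibitem{Lai1982}
T. L. Lai and C. Z. Wei, ``Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems,'' \emph{Annals of Statistics}, vol. 10, no. 1, pp. 154--166, 1982.

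\bibitem{Xie2021}
S. Xie, Y. Zhang, and L. Guo, ``Convergence of a distributed least squares,'' \emph{IEEE Trans. Automatic Control}, vol. 66, no. 10, pp. 4952--4959, 2021. arXiv:1912.11686.

\bibitem{Xiao2006}
L. Xiao, S. Boyd, and S. Lall, ``A space-time diffusion scheme for peer-to-peer least-squares estimation,'' in \emph{Proc. 5th Int. Conf. Information Processing in Sensor Networks}, 2006, pp. 168--176.

\bibitem{Zhu2023}
X. Zhu and Z. Liu, ``Distributed least squares algorithm for continuous-time stochastic systems under cooperative excitation condition,'' arXiv:2309.02799, 2023.

\bibitem{Gan2023}
D. Gan, S. Xie, Z. Liu, and J. L\"u, ``Stability of FFLS-based diffusion adaptive filter under a cooperative excitation condition,'' arXiv:2310.06287, 2023.

\bibitem{Gan2026}
D. Gan, S. Xie, Z. Liu, and X. Zhang, ``Distributed adaptive estimation for stochastic large regression models,'' arXiv:2604.25468, 2026.

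\bibitem{Shin2019}
J. Shin, A. Ramdas, and A. Rinaldo, ``Are sample means in multi-armed bandits positively or negatively biased?'' in \emph{Advances in Neural Information Processing Systems}, vol. 32, 2019.

\bibitem{Liu2018}
Z. Liu and C. Li, ``When adaptive diffusion algorithm converges to true parameter?'' arXiv:1810.00294, 2018.

\bibitem{Morral2014}
G. Morral, P. Bianchi, and G. Fort, ``Success and failure of adaptation-diffusion algorithms for consensus in multi-agent networks,'' arXiv:1410.6956, 2014.

\bibitem{Nedic2017}
A. Nedi\'c and J. Liu, ``On convergence rate of weighted-averaging dynamics for consensus problems,'' \emph{IEEE Trans. Automatic Control}, vol. 62, no. 2, pp. 766--781, 2017.

\bibitem{Hall1980}
P. Hall and C. C. Heyde, \emph{Martingale Limit Theory and Its Application}. New York: Academic Press, 1980.

\bibitem{Ahlberg2015}
D. Ahlberg, ``Asymptotics of first-passage percolation on one-dimensional graphs,'' \emph{Advances in Applied Probability}, vol. 47, no. 1, pp. 182--209, 2015.

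\end{thebibliography}
\end{document}
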